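\documentclass[11pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{H\arabic{assumption}}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\toP}{\xrightarrow{\Pp}}
\newcommand{\tod}{\xrightarrow{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\LP}{LP}

\title[A two-moment proof of the recovery theorems]{A Two-Moment Proof of the Recovery Theorems for Semigroup Blocks of Switching Diffusions}
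\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The generator of a switching diffusion with observed regimes can be estimated by smoothing finite differences of the data. Cheng (2026) proved that the estimators based on first and second differences are consistent and asymptotically normal, and that they can be studentized. We give one short proof for both orders. Positivity of the semigroup localizes Dynkin's expansion without any estimate on sample paths, and the identity $(b-a)^2=(a+b)^2-4ab$ reduces the second-order variance to the first-order one. Since the responses are bounded, two conditional moments suffice. A single regression proposition then gives both central limit theorems, both variance estimators, and the fixed-mesh theory. No hypothesis is added, and several are removed.
\end{abstract}
\maketitle

\section{Introduction}

Switching diffusions describe a continuous state whose dynamics change at random times, at rates that may depend on the state itself; the standard reference is Yin and Zhu \cite{YZ}. We consider a process $Z=(X,\Lambda)$ with
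\begin{equation}\label{eq:model}
dX_t=b(X_t,\Lambda_{t-})\,dt+\sigma(X_t,\Lambda_{t-})\,dW_t,
\end{equation}
whose regime $\Lambda$ moves from $\ell$ to $\ell'$ at rate $q_{\ell\ell'}(X_t)$. Forecasts that specify the present and the future regime are expressed by the semigroup blocks
\[
P_\Delta^{ij}g(x):=\E_{(x,i)}\bigl[g(X_\Delta)\one_{\{\Lambda_\Delta=j\}}\bigr].
\]
Their first two derivatives at $\Delta=0$ are the block-generator coefficients $B_{ij}g(x)$ and $C_{ij}g(x)$.

Cheng \cite{Cheng} estimates these coefficients from $n$ steps of length $\Delta\to0$. The estimators are local-polynomial fits, with bandwidth $h$, of first differences and of nonoverlapping second differences. The main results of that paper, Theorems~5.3 and~5.8, give consistency and Gaussian limits at the rates $(n\Delta h^d)^{1/2}$ and $(\lfloor n/2\rfloor\Delta^3h^d)^{1/2}$, and its Corollaries~5.6 and~5.9 give studentized versions. Theorem~\ref{thm:main} and Corollary~\ref{cor:student} below contain all four statements, including the probe $g\equiv1$ and the case of zero limiting variance.

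The proof in \cite{Cheng} is the only earlier one that we know. For diffusions without switching, kernel estimation of infinitesimal moments is studied by Bandi and Phillips \cite{BP}, and Fan and Zhang \cite{FZ} compute the variance cost of using higher-order differences to estimate drift and volatility. At a fixed mesh, Masry and Fan \cite{MF} treat local polynomials under mixing conditions, while La\"ib and Louani \cite{LL} and Rosa and Nogueira \cite{RN} treat kernel regression for ergodic data by martingale methods. These works do not consider the block coefficients.

The argument in \cite{Cheng} rests on short-time moment estimates. They are obtained from the Burkholder--Davis--Gundy and Gronwall inequalities, a coupling with a fixed-regime diffusion, compact containment, and Feller continuity. We replace these tools by three observations. First, Dynkin's expansion applied to a cutoff function bounds the error of cutting off. Second, consecutive increments are almost orthogonal, so their difference has almost the same second moment as their sum. That sum is a first difference over time $2\Delta$, which explains the factor two in the variance. Third, the responses are bounded, so no separate estimate of fourth moments is needed.

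The estimators, the martingale decomposition, and the localized covariance bound in Lemma~\ref{lem:design} come from \cite{Cheng}. Iterating Dynkin's formula is a standard device; see, for example, \cite{FH}. Our cutoff step is a higher-order form of the classical argument that a local generator gives escape probabilities $o(t)$; see \cite[Ch.~4, Sec.~2]{EK}. The bias is bounded by polynomial reproduction, as in \cite[Sec.~1.6]{Tsy}. No result of \cite{Cheng} is assumed. About the model we use only its well-posedness, the Markov property, and It\^o's formula.

Sections~\ref{sec:model} and~\ref{sec:prelim} fix the setting and compute the two moments. Section~\ref{sec:lp} proves the regression proposition, Section~\ref{sec:recovery} deduces the recovery theorems, and Section~\ref{sec:discussion} compares the proofs. The appendix recalls the martingale central limit theorem for bounded increments, with its proof.

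\section{Model and observation scheme}\label{sec:model}

Constants implied by $\lesssim$ and $O(\cdot)$ do not depend on $n$, on the mesh, or on the bandwidth. A statistic is given the value zero wherever its formula is undefined, and $\mathcal N(0,0)$ is the point mass at zero.

\subsection*{The switching diffusion}
Let $S$ be a finite set and $E:=\R^d\times S$. The $E$-valued process $Z$ solves \eqref{eq:model}, with switches driven by a Poisson random measure independent of the Wiener process $W$. We write $(\cF_t)$ for its natural filtration and $P_t$ for its semigroup. A function on $E$ belongs to $C^r(E)$ if each of its regime components is $C^r$. With $a:=\sigma\sigma^\top$, the generator is
\[
\cL F(y,\ell)=\Bigl(b^\top\nabla F+\tfrac12\operatorname{tr}(a\nabla^2F)\Bigr)(y,\ell)
+\sum_{\ell'\ne\ell}q_{\ell\ell'}(y)\{F(y,\ell')-F(y,\ell)\}.
\]

\subsection*{Observations and targets}
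The data are $Z_0,Z_\Delta,\ldots,Z_{n\Delta}$. Fix regimes $i,j$, a bounded probe $g$, a point $x\in\R^d$, and a bounded open set $U\ni x$. Put $f(y,\ell):=g(y)\one_{\{\ell=j\}}$, so that $P_t^{ij}g=P_tf(\cdot,i)$. For smooth $g$, define
\[
A_k:=\cL^kf(\cdot,i),\qquad \gamma:=\{\cL(f^2)-2f\cL f\}(\cdot,i).
\]
The targets are $A_1=B_{ij}g$ and $A_2=C_{ij}g$. By the product rule,
\[
\gamma=\begin{cases}
\nabla g^\top a(\cdot,i)\nabla g+g^2\sum_{\ell\ne i}q_{i\ell},&i=j,\\[1mm]
q_{ij}g^2,&i\ne j.
\end{cases}
\]

\section{Assumptions and preliminaries}\label{sec:prelim}

The following three assumptions are in force throughout.

\begin{assumption}[Coefficients]\label{H1}
The functions $b(\cdot,\ell)$, $\sigma(\cdot,\ell)$, and $q_{\ell\ell'}$ are $C^4$ and globally Lipschitz. The rates $q_{\ell\ell'}$, $\ell\ne\ell'$, are nonnegative and bounded.
\end{assumption}

\begin{assumption}[Local exponential ergodicity]\label{H2}
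The process $Z$ is stationary with marginal law $\nu$. There are $C,\lambda>0$ such that, for every bounded Borel function $F$,
\[
|P_tF(y,i)-\nu(F)|\le Ce^{-\lambda t}\|F\|_\infty,\qquad y\in U,\quad t\ge0.
\]
\end{assumption}

\begin{assumption}[Design density]\label{H3}
On $U$, the measure $\nu(dy,\{i\})$ has a density $\varpi$ that is continuous and positive at $x$.
\end{assumption}

These follow from Assumptions A1, A2, and A3(i) of \cite{Cheng}, respectively. For the second, note that A2 there asserts exponential convergence in $V$-norm, for a function $V\ge1$ that is bounded on $U\times S$.

Under Assumption~\ref{H1}, $Z$ is a nonexplosive Markov process \cite[Ch.~2]{YZ}. Suppose that $F\in C^2(E)$ and that $F$ and $\cL F$ are bounded. By It\^o's formula, $F(Z_t)-\int_0^t\cL F(Z_s)\,ds$ is a local martingale, and it is bounded on bounded time intervals. Taking expectations gives Dynkin's formula
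\begin{equation}\label{eq:dynkin}
P_tF-F=\int_0^tP_s\cL F\,ds.
\end{equation}

\subsection*{Short-time expansion}
When $g\equiv1$, the function $\cL^2f$ may be unbounded. We therefore need an expansion that asks for no global bound on the iterates of $\cL$.

\begin{lemma}[Localization by positivity]\label{lem:expansion}
Let $k\in\{1,2\}$, and let $F\in C^{2k+2}(E)$ be bounded. Then, uniformly on $U\times S$,
\[
P_tF=\sum_{r=0}^k\frac{t^r}{r!}\cL^rF+O(t^{k+1}).
\]
\end{lemma}

\begin{proof}
If $F$ has compact support, then $\cL^rF\in C_c^{2k+2-2r}(E)$ for $r\le k+1$. Using \eqref{eq:dynkin} $k+1$ times gives the expansion, with remainder at most $t^{k+1}\|\cL^{k+1}F\|_\infty$.

In general, choose $\chi\in C_c^\infty(E)$ with $0\le\chi\le1$ and $\chi=1$ on $U\times S$. The operator $\cL$ is local in $y$ and annihilates constants. Hence, on $U\times S$, we have $\cL^r(\chi F)=\cL^rF$ and, for $r\ge1$, $\cL^r\chi=0$. The first case, applied to $\chi$ itself, now shows that on this set
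\[
|P_tF-P_t(\chi F)|\le\|F\|_\infty P_t(1-\chi)=\|F\|_\infty(1-P_t\chi)=O(t^{k+1}).
\]
Applying the first case to $\chi F$ finishes the proof.
\end{proof}

\subsection*{Moments of the differences}
Put
\[
D^{(1)}:=f(Z_\Delta)-f(Z_0),\qquad D^{(2)}:=f(Z_{2\Delta})-2f(Z_\Delta)+f(Z_0).
\]

\begin{lemma}[Two short-time moments]\label{lem:moments}
Let $k\in\{1,2\}$, and let $g\in C_c^{2k+2}(\R^d)$ or $g\equiv1$. As $\Delta\to0$, uniformly in $y\in U$,
\[
\E_{(y,i)}D^{(k)}=\Delta^kA_k(y)+O(\Delta^{k+1}),\qquad
\E_{(y,i)}\bigl[(D^{(k)})^2\bigr]=k\Delta\gamma(y)+O(\Delta^{3/2}).
\]
\end{lemma}

\begin{proof}
The two means are the values at $(y,i)$ of $P_\Delta f-f$ and $P_{2\Delta}f-2P_\Delta f+f$, so the first formula follows from Lemma~\ref{lem:expansion}. The same lemma at order one, applied to $f$ and $f^2$, gives
\begin{equation}\label{eq:increment}
\E_{(y,i)}\bigl[\{f(Z_t)-f(Z_0)\}^2\bigr]=\{P_t(f^2)-2fP_tf+f^2\}(y,i)=t\gamma(y)+O(t^2).
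\end{equation}
This settles $k=1$. For $k=2$, let $I_1:=f(Z_\Delta)-f(Z_0)$ and $I_2:=f(Z_{2\Delta})-f(Z_\Delta)$. Then
\[
(D^{(2)})^2=(I_2-I_1)^2=(I_1+I_2)^2-4I_1I_2.
\]
By \eqref{eq:increment} with $t=2\Delta$, the square on the right has mean $2\Delta\gamma(y)+O(\Delta^2)$. For both kinds of probe $\cL f$ is bounded, so $\|P_\Delta f-f\|_\infty\lesssim\Delta$ by \eqref{eq:dynkin}. The Markov property, the Cauchy--Schwarz inequality, and \eqref{eq:increment} yield
\[
|\E_{(y,i)}[I_1I_2]|=\bigl|\E_{(y,i)}[I_1\,(P_\Delta f-f)(Z_\Delta)]\bigr|
\lesssim\Delta\,\E_{(y,i)}|I_1|\lesssim\Delta^{3/2}.\qedhere
\]
\end{proof}

\section{Local-polynomial estimation with bounded responses}\label{sec:lp}

Let $K\ge0$ be a bounded Borel function on $\R^d$ that has integral one and vanishes outside a ball $\{|u|\le\rho\}$. Fix $p\ge0$. Let $\psi(u)$ be the vector of monomials of degree at most $p$, starting with $1$, and put $e_0:=\psi(0)$. Define
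\[
M:=\int K\psi\psi^\top du,\qquad Q:=\int K^2\psi\psi^\top du,\qquad
\kappa:=e_0^\top M^{-1}QM^{-1}e_0.
\]
The matrix $M$ is positive definite because a nonzero polynomial vanishes only on a null set.

Consider $N=N_n$ consecutive time intervals of length $\delta=\delta_n$ and a bandwidth $h=h_n$, with
\begin{equation}\label{eq:rates}
\delta=O(1),\qquad h\to0,\qquad T:=N\delta h^d\to\infty.
\end{equation}
The length $\delta$ may be constant or may tend to zero. We take $n$ so large that the window $U_n:=\{y:|y-x|\le\rho h\}$ lies in $U$. Sums over $s$ run from $0$ to $N-1$. Set
\[
u_s:=\frac{X_{s\delta}-x}{h},\qquad K_s:=K(u_s)\one_{\{\Lambda_{s\delta}=i\}},\qquad\psi_s:=\psi(u_s),
\]
\[
\widehat\varpi:=\frac1{Nh^d}\sum_sK_s,\qquad
\widehat S:=\frac1{Nh^d}\sum_sK_s\psi_s\psi_s^\top.
\]
The local-polynomial fit at $x$ of responses $R=(R_s)$ is
\[
\LP[R]:=\sum_sw_sR_s,\qquad w_s:=\frac{K_s\,e_0^\top\widehat S^{-1}\psi_s}{Nh^d}.
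\]

\begin{lemma}[Design averages]\label{lem:design}
Under \eqref{eq:rates}, for every locally bounded Borel function $\phi$,
\[
\frac1{Nh^d}\sum_sK_s\phi(u_s)\toP\varpi(x)\int K\phi\,du.
\]
In particular, $\widehat\varpi\toP\varpi(x)$ and $\widehat S\toP\varpi(x)M$.
\end{lemma}

\begin{proof}
The mean is $\int K(u)\phi(u)\varpi(x+hu)\,du$, which has the stated limit. Write $K_s\phi(u_s)=F_n(Z_{s\delta})$. The functions $F_n$ are uniformly bounded and vanish outside $U_n\times\{i\}$, a set of $\nu$-measure $O(h^d)$. By Assumption~\ref{H2},
\[
|\Cov(F_n(Z_0),F_n(Z_t))|=\bigl|\nu\bigl(F_n\{P_tF_n-\nu(F_n)\}\bigr)\bigr|\lesssim h^de^{-\lambda t}.
\]
The variance of the average is therefore $\lesssim(Nh^d)^{-1}\sum_{r\ge0}e^{-\lambda r\delta}\lesssim T^{-1}$.
\end{proof}

\begin{proposition}[Regression with bounded responses]\label{prop:lp}
Assume \eqref{eq:rates}. Let $R_s$ be $\cF_{(s+1)\delta}$-measurable and bounded uniformly in $s$ and $n$. Suppose that, on $\{\Lambda_{s\delta}=i\}$,
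\[
\E[R_s\mid\cF_{s\delta}]=\mu_n(X_{s\delta}),\qquad
\Var(R_s\mid\cF_{s\delta})=\delta\,v_n(X_{s\delta}),
\]
for deterministic bounded functions $\mu_n,v_n$ with $\sup_{U_n}|v_n|=O(1)$. Let $\varepsilon_n$ be the distance from $\mu_n$ to the polynomials of degree at most $p$, in the supremum norm on $U_n$. Then
\[
\LP[R]=\mu_n(x)+O_\Pp(\varepsilon_n)+\delta T^{-1/2}G_n,\qquad G_n=O_\Pp(1).
\]
If $\sup_{U_n}|v_n-v|\to0$ for a constant $v\ge0$, then $G_n\tod\mathcal N(0,v\kappa/\varpi(x))$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:design}, $\widehat S$ is invertible with probability tending to one, and $\sum_s|w_s|\lesssim\|\widehat S^{-1}\|\widehat\varpi=O_\Pp(1)$. On that event $\sum_sw_s\psi_s^\top=e_0^\top$, so $\sum_sw_s\pi(X_{s\delta})=\pi(x)$ for every polynomial $\pi$ of degree at most $p$. Subtracting a best approximating polynomial from $\mu_n$ gives
\[
\Bigl|\sum_sw_s\mu_n(X_{s\delta})-\mu_n(x)\Bigr|\le\Bigl(1+\sum_s|w_s|\Bigr)\varepsilon_n=O_\Pp(\varepsilon_n).
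\]
The remaining part $\sum_sw_s\{R_s-\mu_n(X_{s\delta})\}$ of the fit equals $\delta T^{-1/2}G_n$, where
\[
G_n:=e_0^\top\widehat S^{-1}\sum_s\xi_s,\qquad
\xi_s:=T^{-1/2}K_s\psi_s\{R_s-\mu_n(X_{s\delta})\}.
\]
The $\xi_s$ are martingale differences with $|\xi_s|\lesssim T^{-1/2}$, and
\begin{equation}\label{eq:bracket}
\sum_s\E[\xi_s\xi_s^\top\mid\cF_{s\delta}]=\frac1{Nh^d}\sum_sK_s^2\psi_s\psi_s^\top v_n(X_{s\delta}).
\end{equation}
Taking the expected trace gives $\E|\sum_s\xi_s|^2\lesssim\E\widehat\varpi=O(1)$. Hence
\[
G_n=\sum_sc^\top\xi_s+o_\Pp(1)=O_\Pp(1),\qquad c:=M^{-1}e_0/\varpi(x).
\]
Under the last hypothesis, replacing $v_n$ by $v$ changes \eqref{eq:bracket} by $o(1)\widehat\varpi$, so Lemma~\ref{lem:design} shows that \eqref{eq:bracket} tends to $v\varpi(x)Q$ in probability. The central limit theorem for martingales with bounded increments (Lemma~\ref{lem:mclt}) gives a centered Gaussian limit with variance $v\varpi(x)c^\top Qc=v\kappa/\varpi(x)$.
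\end{proof}

\subsection*{Fixed-mesh estimation}
The next corollary is not needed for recovery. It contains Theorems~4.2--4.4 of \cite{Cheng}. Fix $\Delta>0$, take $\delta=\Delta$ and $N=n$, and let $\widehat Pg$ be the fit of the responses $R_s=f(Z_{(s+1)\Delta})$. In this subsection we abbreviate $P_\Delta^{ij}$ to $P$.

\begin{corollary}[Fixed-mesh limits]\label{cor:fixed}
Let $g$ be bounded and Borel, and let $h\to0$ and $nh^d\to\infty$.

\textup{(i)} If $Pg$ is continuous at $x$, then $\widehat Pg\toP Pg(x)$.

\textup{(ii)} If $Pg$ is $C^{p+1}$ near $x$, $P(g^2)$ is continuous at $x$, and $\sqrt{nh^d}\,h^{p+1}\to0$, then
\[
\sqrt{nh^d}\,\{\widehat Pg-Pg(x)\}\tod
\mathcal N\Bigl(0,\frac{\kappa}{\varpi(x)}\{P(g^2)(x)-Pg(x)^2\}\Bigr).
\]

\textup{(iii)} If, in addition, $P1$ is $C^{p+1}$ near $x$, then the limits in \textup{(ii)} for $g$ and $1$ hold jointly. The joint limit is Gaussian, and its covariance matrix is $\kappa/\varpi(x)$ times that of $(g(X_\Delta),1)\one_{\{\Lambda_\Delta=j\}}$ under $\Pp_{(x,i)}$. If also $P1(x)>0$ and $\theta:=Pg(x)/P1(x)$, then
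\[
\sqrt{nh^d}\,\Bigl\{\frac{\widehat Pg}{\widehat P1}-\theta\Bigr\}\tod
\mathcal N\Bigl(0,\frac{\kappa\,P[(g-\theta)^2](x)}{\varpi(x)\,P1(x)^2}\Bigr).
\]
\end{corollary}

\begin{proof}
Use Proposition~\ref{prop:lp} with $\mu_n=Pg$ and $\Delta v_n=P(g^2)-(Pg)^2$. In (i), $\varepsilon_n\to0$ by continuity, and in (ii), $\varepsilon_n\lesssim h^{p+1}$ by Taylor's theorem. In (iii), part (ii) applies to every probe $c_1g+c_2$, which gives the joint limit by the Cram\'er--Wold device. For the ratio, write $\widehat Pg/\widehat P1-\theta=\widehat P(g-\theta)/\widehat P1$ and note that $P(g-\theta)(x)=0$.
\end{proof}

\section{Shrinking-mesh recovery and studentization}\label{sec:recovery}

Let $\Delta=\Delta_n$ and fix an order $k\in\{1,2\}$. We use Section~\ref{sec:lp} with
\[
\delta=k\Delta,\qquad N=\lfloor n/k\rfloor.
\]
Let $D_s$ be the difference $D^{(k)}$ computed from the observations at times $s\delta,\ldots,s\delta+k\Delta$, and define
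\[
\widehat A_k:=\Delta^{-k}\LP[D],\qquad
\widehat\gamma_k:=\Delta^{-1}\LP[D^2],\qquad
r_n:=\sqrt{N\Delta^{2k-1}h^d}.
\]
In the notation of \cite{Cheng}, $\widehat A_1=\widehat B_n^{ij,(p)}g(x)$ and $\widehat A_2=\widehat C_{n,\mathrm{nb}}^{ij,(p)}g(x)$. The statistics $\widehat\gamma_k$ and $\widehat\varpi$ are the variance and density estimators used there at order $k$.

\begin{assumption}[Local smoothness]\label{H4}
At least one of the following holds.

\textup{(a)} The functions $y\mapsto\Delta_n^{-k}\E_{(y,i)}D^{(k)}$ are bounded in $C^{p+1}(U)$, uniformly in $n$.

\textup{(b)} The target $A_k$ is $C^{p+1}$ near $x$.
\end{assumption}

Alternative (a) is Assumption A5 of \cite{Cheng} when $k=1$ and Assumption A6 when $k=2$. For the probes below, $A_k$ is $C^2$, so alternative (b) holds automatically when $p\le1$.

\begin{theorem}[First- and second-order recovery]\label{thm:main}
Let $k\in\{1,2\}$ and $p\ge0$, and let $g\in C_c^{2k+2}(\R^d)$ or $g\equiv1$. Suppose that Assumptions~\ref{H1}--\ref{H3} hold and that $\Delta\to0$, $h\to0$, and $r_n\to\infty$. Then $\widehat A_k\toP A_k(x)$. If, moreover, Assumption~\ref{H4} holds and $r_n(\Delta+h^{p+1})\to0$, then
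\begin{equation}\label{eq:clt}
r_n\{\widehat A_k-A_k(x)\}\tod\mathcal N\Bigl(0,\frac{k\gamma(x)\kappa}{\varpi(x)}\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
Once $\Delta\le1$ we have $T\ge r_n^2$, so \eqref{eq:rates} holds. Also $|D_s|\le4\|g\|_\infty$. By the Markov property and Lemma~\ref{lem:moments}, Proposition~\ref{prop:lp} applies to $R=D$ with
\[
\mu_n=\Delta^kA_k+O(\Delta^{k+1}),\qquad v_n=\gamma+O(\Delta^{1/2}),
\]
uniformly on $U$. Since $\gamma$ is continuous and $\Delta^{-k}\delta T^{-1/2}=\sqrt k/r_n$, it yields
\[
\widehat A_k-A_k(x)=\frac{\sqrt k}{r_n}\,G_n+O_\Pp(\Delta+\Delta^{-k}\varepsilon_n),\qquad
G_n\tod\mathcal N\Bigl(0,\frac{\gamma(x)\kappa}{\varpi(x)}\Bigr).
\]
As $A_k$ is continuous, comparing $\mu_n$ with the constant $\Delta^kA_k(x)$ shows that $\Delta^{-k}\varepsilon_n\to0$. This proves consistency. Under Assumption~\ref{H4}, compare $\mu_n$ with the degree-$p$ Taylor polynomial at $x$ of $\mu_n$ in case (a), or of $\Delta^kA_k$ in case (b). Either choice gives $\Delta^{-k}\varepsilon_n\lesssim\Delta+h^{p+1}$, and \eqref{eq:clt} follows.
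\end{proof}

\begin{corollary}[Studentization at both orders]\label{cor:student}
Under the hypotheses for consistency in Theorem~\ref{thm:main}, $\widehat\varpi\toP\varpi(x)$ and $\widehat\gamma_k\toP k\gamma(x)$. Under the hypotheses for \eqref{eq:clt}, if $\gamma(x)>0$, then
\[
\frac{r_n\{\widehat A_k-A_k(x)\}}{(\kappa\widehat\gamma_k/\widehat\varpi)^{1/2}}\tod\mathcal N(0,1).
\]
\end{corollary}

\begin{proof}
Lemma~\ref{lem:design} gives the limit of $\widehat\varpi$. Now apply Proposition~\ref{prop:lp} to $R=D^2$. By Lemma~\ref{lem:moments}, $\mu_n=k\Delta\gamma(x)+o(\Delta)$ uniformly on $U_n$, so $\varepsilon_n=o(\Delta)$. Since $R_s^2\le16\|g\|_\infty^2R_s$, we have $\delta v_n\lesssim\mu_n\lesssim\delta$ on $U_n$, as the proposition requires. Thus
\[
\widehat\gamma_k=k\gamma(x)+o_\Pp(1)+O_\Pp(T^{-1/2}).
\]
The last assertion follows from \eqref{eq:clt} and Slutsky's theorem.
\end{proof}

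\section{Discussion}\label{sec:discussion}

The generator enters the proof only through Lemmas~\ref{lem:expansion} and~\ref{lem:moments}. For the purpose of recovery, they replace Propositions~3.2--3.3 and Lemmas~3.4, 5.2, and~5.7 of \cite{Cheng}. Only the order of the temporal bias matters, so continuity of the semigroup at time zero is never invoked. Proposition~\ref{prop:lp} replaces the separate arguments for the two estimators and the two variance estimators, together with the comparison of realized and predictable squares in Section~S.4 of that paper. Because the responses are centered at their conditional means, the same proposition handles a fixed mesh without the blocking and Berbee coupling of Sections~S.1--S.2. We have not considered the separate-lag estimator of Section~S.3, which is a different statistic.

Some hypotheses disappear as well. Second-order recovery needs four derivatives of the coefficients instead of six. Assumptions A5--A6 of \cite{Cheng} are unnecessary for consistency, and they are unnecessary for the central limit theorems when $p\le1$. For larger $p$ they can be replaced by smoothness of the explicit function $A_k$, which can be checked without derivative estimates for the semigroup. At a fixed mesh, neither the two-point small-ball condition A3(ii) nor the restriction $(\log n)^2=o(nh^d)$ is needed.

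\appendix
\section{An auxiliary limit result}

The following is the bounded case of the classical martingale central limit theorem; see Brown \cite{Brown} and Hall and Heyde \cite[Sec.~3.2]{HH}. We include the standard proof, which also covers a zero limiting variance.

\begin{lemma}[Martingales with bounded increments]\label{lem:mclt}
For each $n$, let $(\mathcal G_s)_{s\le N}$ be a filtration, and let $\eta_s$, $0\le s<N$, be $\mathcal G_{s+1}$-measurable with $\E[\eta_s\mid\mathcal G_s]=0$. Suppose that $|\eta_s|\le c_n$ for constants $c_n\to0$. Put $\beta_s:=\E[\eta_s^2\mid\mathcal G_s]$. If $\sum_s\beta_s\toP\tau^2\in[0,\infty)$, then $\sum_s\eta_s\tod\mathcal N(0,\tau^2)$.
\end{lemma}

\begin{proof}
Multiply $\eta_s$ by the $\mathcal G_s$-measurable indicator of $\{\beta_0+\dots+\beta_s\le\tau^2+1\}$. With probability tending to one, this changes none of the $\eta_s$ and $\beta_s$. We may therefore assume that $\sum_s\beta_s\le\tau^2+1$. Fix $t\in\R$, and write $\mathrm i=\sqrt{-1}$. The variables
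\[
H_m:=\exp\sum_{s<m}\bigl(\mathrm it\eta_s+\tfrac12t^2\beta_s\bigr),\qquad0\le m\le N,
\]
are uniformly bounded. Since $|\eta_s|^3\le c_n\eta_s^2$ and $\beta_s\le c_n^2$, Taylor's formula gives
\[
\E[H_{s+1}\mid\mathcal G_s]
=H_se^{t^2\beta_s/2}\bigl\{1-\tfrac12t^2\beta_s+O(c_n\beta_s)\bigr\}
=H_s+O(c_n\beta_s),
\]
with deterministic constants. Taking expectations and summing over $s$, we get $\E H_N=1+O(c_n)$. By bounded convergence, $\E H_N-e^{t^2\tau^2/2}\,\E\exp(\mathrm it\sum_s\eta_s)\to0$. The characteristic function of $\sum_s\eta_s$ therefore tends to $e^{-t^2\tau^2/2}$.
\end{proof}

\end{document}
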